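\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Linear Quadratic Stackelberg Stochastic Differential Games: A Short Proof of a Corrected Closed-Loop Solvability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
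\maketitle

\noindent{\bf Abstract:}\quad We study the linear quadratic Stackelberg game of Li and Shi, with deterministic coefficients, no control in the diffusion, and boundedly invertible control weights. Their main theorem derives a Riccati equation and a feedback formula from closed-loop solvability of the leader's problem. A scalar example shows that the theorem is false as printed. We give a short proof of a corrected version. Its additional conditions follow from two facts that the original argument takes for granted, and they are necessary for the printed conclusion. The proof rests on one continuation lemma for ordinary differential equations, which also yields the follower's theorem. We further show, by completing the square, that the leader's Riccati equation is solvable with a nonnegative control weight exactly when the leader's cost is uniformly convex.

\section{Introduction}

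We begin with notation. Fix $T>0$, and write $\mathbb{S}^n$ for the symmetric $n\times n$ matrices. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb{F}=\{\mathscr{F}_t\}$, and put $\E_t=\E[\,\cdot\,|\mathscr{F}_t]$. The Hilbert space of progressively measurable $\R^{m_i}$-valued processes with $\|u\|^2=\E\int_t^T|u|^2ds<\infty$ is denoted by $\cU_i[t,T]$. Time arguments are usually suppressed.

The game is governed by the stochastic differential equation (SDE)
\begin{equation}\label{state}
dx=(Ax+B_1u_1+B_2u_2)ds+Cx\,dW,\qquad x(0)=x_0\in\R^n.
\end{equation}
Player $i$ chooses $u_i\in\cU_i[0,T]$ and pays
\begin{equation}\label{cost}
J_i(x_0;u_1,u_2)=\E\Big\{\int_0^T\big[\ip{Q_ix}{x}+\ip{R_iu_i}{u_i}\big]ds+\ip{G_ix(T)}{x(T)}\Big\}.
\end{equation}
The coefficients are deterministic, and the weights may be indefinite. Player 1, the follower, replies optimally to $u_2$. Player 2, the leader, minimizes $J_2$ knowing this reply.

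Hierarchical games originate with Stackelberg \cite{St}. For deterministic linear quadratic (LQ) games, see Freiling et al.\ \cite{FJL}. Yong \cite{Y02} treated the stochastic case and introduced the doubled state used below. Closed-loop solvability was developed by Sun and Yong \cite{SY} and Sun et al.\ \cite{SLY}. The latter paper ties Riccati equations to uniform convexity for forward systems, and Sun et al.\ \cite{SWX} do so for backward systems. Du \cite{Du} solves indefinite Riccati equations by way of optimality systems started at every time. Hu et al.\ \cite{HJX} combine decoupling and completion of squares for forward-backward systems. L\"u et al.\ \cite{LMW} study a different, time-consistent solution concept, and note that the Riccati equation of Yong's approach is known to be solvable only in special cases.

Our subject is Theorem 4.2 of Li and Shi \cite{LS}; their sequel \cite{LS2} considers a more general model. The theorem asserts that, if the leader's problem is closed-loop solvable, then a $2n\times2n$ Riccati equation has a solution on $[0,T]$, which determines the optimal strategy and the value. Its proof takes two facts for granted, labelled (F1) and (F2) in Section 4. The first is that the strategy works for all initial values in $\R^{2n}$, although the hypothesis concerns only those of the form $(x_0,0)$. The second is that the resulting matrix solution is invertible. Neither follows from the hypothesis, and \emph{the printed statement cannot be proved}: in Example \ref{ex}, the hypothesis and (F1) hold, yet the Riccati solution blows up.

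Theorem \ref{main} is the corrected statement. We read the invertibility of $R_i$ assumed in \cite{LS} as bounded invertibility. The Riccati equation of a closed-loop solvable problem is then solvable if and only if a nondegeneracy condition (N) holds, and (F1)--(F2) imply (N). The entire printed conclusion holds if and only if (N) and (F1) do. Thus we cover every case in which that conclusion is true.

The argument of \cite{LS} inverts a random matrix process, derives an SDE for the inverse, obtains a matrix backward SDE (BSDE), argues that its solution is deterministic, and then identifies the affine part of the strategy through a further BSDE. We start instead from the local solution $P$ of the Riccati equation, which is already deterministic and symmetric. It satisfies
\[
P\,\E[XX^\top]=\E[YX^\top]
\]
along solutions $(X,Y,Z)$ of the optimality system, and under (N) this identity excludes blow-up. No result of \cite{LS} is used.

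As a complement, not needed for that proof, Theorem \ref{equiv} shows that, for a closed-loop solvable problem, (N) amounts to uniform convexity of the leader's cost. Under the same standing assumptions it also gives the sufficiency left open in \cite{LS}: the Riccati equation and $R_2\geq0$ imply closed-loop solvability.

Section 2 contains the continuation lemma. Sections 3 and 4 apply it to the follower and to the leader, respectively, and Section 5 concludes.

\section{Preliminaries}

We use the standard well-posedness of linear equations (see \cite[Section 2]{SY}). Let $a\in L^1$ and $c\in L^2$ be deterministic matrix functions, and let $f$ be progressively measurable with $\E(\int|f|ds)^2<\infty$. On any subinterval of $[0,T]$, each of
\[
dX=(aX+f)ds+cX\,dW,\qquad dY=-(aY+cZ+f)ds+Z\,dW
\]
has a unique adapted solution with a given square integrable initial, respectively terminal, value $\xi$ that is measurable at that time. Moreover, $\E\sup|X|^2$ and $\E\sup|Y|^2+\E\int|Z|^2ds$ are at most $K[\E|\xi|^2+\E(\int|f|ds)^2]$, with $K$ independent of $\xi$, $f$ and the subinterval. All solutions below are taken in these classes, so the stochastic integrals arising from It\^o's product rule have mean zero.

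Let $\mathbf A\in L^1(0,T;\R^{d\times d})$, $\mathbf C\in L^2(0,T;\R^{d\times d})$, $\mathbf S,\mathbf Q\in L^1(0,T;\mathbb S^d)$ and $\mathbf G\in\mathbb S^d$. Consider the system
\begin{equation}\label{H}
\left\{\begin{aligned}
dX&=(\mathbf AX+\mathbf SY)ds+\mathbf CX\,dW,\\
dY&=-(\mathbf A^\top Y+\mathbf C^\top Z+\mathbf QX)ds+Z\,dW,\qquad Y(T)=\mathbf GX(T),
\end{aligned}\right.
\end{equation}
in which no initial value is prescribed, and the Riccati equation
\begin{equation}\label{R}
\dot P+\mathbf A^\top P+P\mathbf A+\mathbf C^\top P\mathbf C+P\mathbf SP+\mathbf Q=0,\qquad P(T)=\mathbf G.
\end{equation}

\begin{definition}\label{nondeg}
System \eqref{H} is \emph{nondegenerate} if, for every $t\in[0,T)$ and every nonzero $e\in\R^d$, it has a solution on $[t,T]$ for which $\ip{e}{X(t)}$ is not almost surely zero.
\end{definition}

Part (i) of the next lemma is the usual decoupling computation \cite{MY}. Part (ii) is a stochastic variant of the classical conjugate point criterion \cite{Reid}.

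\begin{lemma}\label{key}
{\rm(i)} If $P$ solves \eqref{R} on $[t,T]$, then the solutions of \eqref{H} on $[t,T]$ are exactly the triples $(X,PX,P\mathbf CX)$ with
\[
dX=(\mathbf A+\mathbf SP)X\,ds+\mathbf CX\,dW.
\]
{\rm(ii)} Equation \eqref{R} has a solution on $[0,T]$ if and only if \eqref{H} is nondegenerate. The solution is then unique and symmetric.
\end{lemma}

\begin{proof}
(i) Put $\psi=Y-PX$ and $\chi=Z-P\mathbf CX$. Given the forward equation in \eqref{H}, the product rule and \eqref{R} show that the backward equation is equivalent to
\begin{equation}\label{psi}
d\psi=-\big[(\mathbf A^\top+P\mathbf S)\psi+\mathbf C^\top\chi\big]ds+\chi\,dW,\qquad\psi(T)=0.
\end{equation}
The only solution of \eqref{psi} is zero.

(ii) If $P$ exists on $[0,T]$, then by (i) the value $X(t)\in\R^d$ can be chosen freely, so \eqref{H} is nondegenerate.

Conversely, \eqref{R} is an ordinary differential equation that is locally Lipschitz in $P$, with integrable bounds. It has a unique maximal solution, which is symmetric because $P^\top$ is also a solution. If this solution is not defined on all of $[0,T]$, then its domain is $(\tau,T]$ for some $\tau\in[0,T)$, and it is unbounded as $s\downarrow\tau$.

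Nondegeneracy says that the kernels of the matrices $\E[X(\tau)X(\tau)^\top]$, taken over all solutions on $[\tau,T]$, have trivial intersection. So there are finitely many solutions $(X_j,Y_j,Z_j)$ for which
\[
\Gamma(s)=\sum_j\E\big[X_j(s)X_j(s)^\top\big]
\]
is invertible at $s=\tau$. By (i), applied on $[s,T]$,
\[
P(s)\Gamma(s)=\sum_j\E\big[Y_j(s)X_j(s)^\top\big],\qquad \tau<s\leq T.
\]
The right side is bounded, and $\Gamma$ is continuous on $[\tau,T]$ by dominated convergence. Hence $P$ is bounded near $\tau$, a contradiction.
\end{proof}

\section{LQ problem of the follower}

The standing assumptions are those of \cite{LS}. For $i=1,2$:

\smallskip
\textbf{(H1)} $A\in L^1(0,T;\R^{n\times n})$, $B_i\in L^2(0,T;\R^{n\times m_i})$ and $C\in L^2(0,T;\R^{n\times n})$.

\textbf{(H2)} $Q_i\in L^1(0,T;\mathbb S^n)$, $G_i\in\mathbb S^n$, and $R_i\in L^\infty(0,T;\mathbb S^{m_i})$ is invertible.
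\smallskip

\noindent Invertibility is understood in $L^\infty$, so $R_i^{-1}$ is bounded. This reading ensures that the gains written in \cite{LS} are square integrable; see also Remark \ref{pointwise}.

\textbf{Problem (SLQ)$_f$.} Given $u_2$ and $x_0$, minimize $J_1(x_0;u_1,u_2)$ over $u_1\in\cU_1[0,T]$.

A \emph{closed-loop optimal strategy} is a pair $(\Theta_1,v_1)\in L^2(0,T;\R^{m_1\times n})\times\cU_1[0,T]$ whose outcome $u_1=\Theta_1x+v_1$ is optimal for every $x_0$. Optimality among strategies is the same as optimality among controls, since each control is the outcome of a strategy with zero gain.

Put $\hat F_1=-B_1R_1^{-1}B_1^\top$, and consider
\begin{equation}\label{Rf}
\dot P^1+A^\top P^1+P^1A+C^\top P^1C+P^1\hat F_1P^1+Q_1=0,\qquad P^1(T)=G_1.
\end{equation}
When $P^1$ exists on $[0,T]$, put $\hat A=A+\hat F_1P^1$ and $\hat F_2=P^1B_2$, and let $(\eta,\zeta)$ be the solution of
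\begin{equation}\label{eta}
d\eta=-(\hat A^\top\eta+C^\top\zeta+\hat F_2u_2)ds+\zeta\,dW,\qquad\eta(T)=0.
\end{equation}
The following is Theorem 3.1 of \cite{LS}, which needs no correction.

\begin{theorem}\label{follower}
Assume {\rm(H1)--(H2)} and fix $u_2$. Problem {\rm(SLQ)}$_f$ has a closed-loop optimal strategy if and only if \eqref{Rf} is solvable on $[0,T]$ and $R_1\geq0$ a.e. The strategy is then
\[
\bar\Theta_1=-R_1^{-1}B_1^\top P^1,\qquad \bar v_1=-R_1^{-1}B_1^\top\eta,
\]
and the minimal cost is
\[
V_1(x_0)=\ip{P^1(0)x_0}{x_0}+2\ip{\eta(0)}{x_0}+\E\int_0^T\big[2\ip{\eta}{B_2u_2}+\ip{\hat F_1\eta}{\eta}\big]ds.
\]
\end{theorem}

\begin{proof}
Let $(\Theta_1,v_1)$ be optimal, with state $x$ and outcome $u_1$, and solve
\[
dy=-(A^\top y+C^\top z+Q_1x)ds+z\,dW,\qquad y(T)=G_1x(T).
\]
By It\^o's formula, the derivative of $J_1$ in a direction $u'$ is $2\E\int_0^T\ip{R_1u_1+B_1^\top y}{u'}ds$. It vanishes, so $B_1u_1=\hat F_1y$. The difference $(\tilde x,\tilde y,\tilde z)$ of the triples for the initial states $x_0$ and $0$ therefore solves \eqref{H} with $(\mathbf A,\mathbf C,\mathbf S,\mathbf Q,\mathbf G)=(A,C,\hat F_1,Q_1,G_1)$. Also $\E\tilde x(s)=\Psi_1(s)x_0$, where $\Psi_1$ is the deterministic, invertible fundamental matrix of $A+B_1\Theta_1$. Thus \eqref{H} is nondegenerate, and Lemma \ref{key} gives $P^1$.

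Whenever $P^1$ exists, It\^o's formula for $\ip{P^1x}{x}+2\ip{\eta}{x}$ gives
\[
J_1(x_0;u_1,u_2)=V_1(x_0)+\E\int_0^T\ip{R_1w}{w}ds,\qquad w=u_1-\bar\Theta_1x-\bar v_1.
\]
Every $w\in\cU_1[0,T]$ occurs, by using the strategy $(\bar\Theta_1,\bar v_1+w)$. So a minimum exists exactly when $R_1\geq0$, and it is then attained exactly at $w=0$. In particular, an optimal strategy satisfies $(\Theta_1-\bar\Theta_1)x+v_1-\bar v_1=0$ for every $x_0$. Taking differences and expectations gives $(\Theta_1-\bar\Theta_1)\Psi_1=0$. Hence $\Theta_1=\bar\Theta_1$ and $v_1=\bar v_1$.
\end{proof}

\section{LQ problem of the leader}

As in \cite{LS}, we assume throughout this section that the follower's problem is closed-loop solvable. Write $u=u_2$. After the follower's reply is inserted, the state equation on an interval $[t,T]$ is
\begin{equation}\label{ls}
\left\{\begin{aligned}
dx&=(\hat Ax+\hat F_1\eta+B_2u)ds+Cx\,dW,& x(t)&=x_0,\\
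d\eta&=-(\hat A^\top\eta+C^\top\zeta+\hat F_2u)ds+\zeta\,dW,\quad&\eta(T)&=0,
\end{aligned}\right.
\end{equation}
and the cost is
\[
\hat J_2(t,x_0;u)=\E\Big\{\int_t^T\big[\ip{Q_2x}{x}+\ip{R_2u}{u}\big]ds+\ip{G_2x(T)}{x(T)}\Big\}.
\]

\textbf{Problem (SLQ)$_l$.} Given $x_0$, minimize $\hat J_2(0,x_0;u)$ over $u\in\cU_2[0,T]$. The infimum is denoted by $V_2(x_0)$.

For $p_0\in\R^n$, introduce the adjoint equations
\begin{equation}\label{adj}
\left\{\begin{aligned}
dq&=-(\hat A^\top q+C^\top k+Q_2x)ds+k\,dW,\quad& q(T)&=G_2x(T),\\
dp&=(\hat Ap+\hat F_1q)ds+Cp\,dW,& p(t)&=p_0.
\end{aligned}\right.
\end{equation}
Given $u$, one solves for $\eta,x,q,p$ in that order. Problem (SLQ)$_l$ corresponds to $t=0$ and $p_0=0$.

If $(x',\eta')$ is the state for another pair $(x_0',u')$, then It\^o's formula for $\ip{q}{x'}-\ip{p}{\eta'}$ gives
\begin{equation}\label{dual}
\begin{aligned}
&\E\Big\{\int_t^T\big[\ip{Q_2x}{x'}+\ip{R_2u}{u'}\big]ds+\ip{G_2x(T)}{x'(T)}+\ip{p_0}{\eta'(t)}\Big\}\\
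&\qquad=\E\Big\{\ip{q(t)}{x_0'}+\int_t^T\ip{R_2u+B_2^\top q+\hat F_2^\top p}{u'}ds\Big\}.
\end{aligned}
\end{equation}
For $x_0'=0$, the left side is half the derivative, in the direction $u'$, of
\begin{equation}\label{ext}
u\longmapsto\hat J_2(t,x_0;u)+2\E\ip{p_0}{\eta(t)}.
\end{equation}
Hence every minimizer of \eqref{ext} satisfies $R_2u+B_2^\top q+\hat F_2^\top p=0$. Following \cite{Y02,LS}, set
\[
X=\binom{x}{p},\quad Y=\binom{q}{\eta},\quad Z=\binom{k}{\zeta},\quad
\cB_2=\binom{B_2}{0},\quad\cF_2=\binom{0}{\hat F_2},\quad
\cF_1=\begin{pmatrix}0&\hat F_1\\ \hat F_1&0\end{pmatrix},
\]
\[
\cA=\operatorname{diag}(\hat A,\hat A),\quad\cC=\operatorname{diag}(C,C),\quad
\cQ_2=\operatorname{diag}(Q_2,0),\quad\cG_2=\operatorname{diag}(G_2,0).
\]
A minimizer thus provides a solution, with $X(t)=\binom{x_0}{p_0}$, of the optimality system
\begin{equation}\label{opt}
\left\{\begin{aligned}
dX&=(\cA X+\cF_1Y+\cB_2u)ds+\cC X\,dW,\\
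dY&=-(\cA^\top Y+\cC^\top Z+\cQ_2X+\cF_2u)ds+Z\,dW,\qquad Y(T)=\cG_2X(T),\\
0&=R_2u+\cB_2^\top Y+\cF_2^\top X.
\end{aligned}\right.
\end{equation}
Eliminating $u$ turns \eqref{opt} into \eqref{H}, with $\mathbf C=\cC$, $\mathbf G=\cG_2$ and
\[
\mathbf A=\cA-\cB_2R_2^{-1}\cF_2^\top,\qquad
\mathbf S=\cF_1-\cB_2R_2^{-1}\cB_2^\top,\qquad
\mathbf Q=\cQ_2-\cF_2R_2^{-1}\cF_2^\top.
\]
For these coefficients, \eqref{R} is precisely the Riccati equation of \cite{LS}:
\begin{equation}\label{Rl}
\left\{\begin{aligned}
&\dot P+\cA^\top P+P\cA+\cC^\top P\cC+P\cF_1P+\cQ_2-(P\cB_2+\cF_2)R_2^{-1}(\cB_2^\top P+\cF_2^\top)=0,\\
&P(T)=\cG_2.
\end{aligned}\right.
\end{equation}

\begin{definition}\label{cl}
A pair $(\Theta,v)\in L^2(0,T;\R^{m_2\times2n})\times\cU_2[0,T]$ is a \emph{nonanticipating closed-loop optimal strategy} if, for every $x_0$, Problem (SLQ)$_l$ has an optimal control satisfying $u=\Theta X+v$, where $p(0)=0$.
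\end{definition}

Li and Shi also use strategies that feed back $(x,\eta)$ instead of $(x,p)$ \cite[Definition 4.1]{LS}. We call the problem \emph{closed-loop solvable} if an optimal strategy of either kind exists. In both cases there is an optimal control for every $x_0$.

The two facts used in \cite{LS} about a nonanticipating optimal strategy $(\Theta,v)$ are the following.

\smallskip
\textbf{(F1)} For every $X(0)\in\R^{2n}$, system \eqref{opt} has a solution on $[0,T]$ with $u=\Theta X+v$.

\textbf{(F2)} The matrix $\mathbb X(s)$ is a.s.\ invertible for each $s$. Its $j$th column is the difference of the processes $X$ in (F1) that start from the $j$th basis vector and from $0$.
\smallskip

\noindent Differences of solutions of \eqref{opt} are again solutions. So (F1)--(F2) imply:

\smallskip
\textbf{(N)} System \eqref{opt} is nondegenerate in the sense of Definition \ref{nondeg}.

\begin{theorem}\label{main}
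Assume {\rm(H1)--(H2)}, and let Problem {\rm(SLQ)}$_l$ be closed-loop solvable. Then \eqref{Rl} has a solution
\[
P=\begin{pmatrix}P_1&P_2\\P_2^\top&P_4\end{pmatrix}\in C([0,T];\mathbb S^{2n})
\]
if and only if {\rm(N)} holds. In that case, put
\begin{equation}\label{gain}
\bar\Theta=-R_2^{-1}(\cB_2^\top P+\cF_2^\top)=\Big(-R_2^{-1}B_2^\top P_1,\ \ -R_2^{-1}(B_2^\top P_2+\hat F_2^\top)\Big).
\end{equation}
{\rm(i)} For each $x_0$ the optimal control is unique and equals $\bar\Theta X$, where
\begin{equation}\label{X}
dX=(\cA+\cB_2\bar\Theta+\cF_1P)X\,ds+\cC X\,dW
\end{equation}
and $X(0)=\binom{x_0}{0}$. Thus $(\bar\Theta,0)$ is a nonanticipating closed-loop optimal strategy. Moreover,
\[
V_2(x_0)=\ip{P_1(0)x_0}{x_0}.
\]
{\rm(ii)} Every nonanticipating closed-loop optimal strategy $(\Theta,v)$ has $v=0$. It has $\Theta=\bar\Theta$ a.e.\ if and only if it satisfies {\rm(F1)}.
\end{theorem}

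\begin{proof}
The first assertion is Lemma \ref{key}(ii). By Lemma \ref{key}(i), the solutions of \eqref{opt} are then exactly the solutions $X$ of \eqref{X}, together with $Y=PX$, $Z=P\cC X$ and $u=\bar\Theta X$.

(i) An optimal control exists, and any optimal control gives a solution of \eqref{opt} with $X(0)=\binom{x_0}{0}$. It therefore equals $\bar\Theta X$. Taking $(x_0',u')=(x_0,u)$ in \eqref{dual}, we get $V_2(x_0)=\ip{q(0)}{x_0}=\ip{P_1(0)x_0}{x_0}$.

(ii) For $x_0=0$, part (i) gives $X=0$ and $u=0$, so $v=0$. Under (F1), we then have $(\Theta-\bar\Theta)X=0$ for every initial value in \eqref{X}. Taking expectations gives $(\Theta-\bar\Theta)\Psi=0$, where $\Psi$ is the deterministic, invertible fundamental matrix of $\cA+\cB_2\bar\Theta+\cF_1P$. Hence $\Theta=\bar\Theta$. Conversely, $(\bar\Theta,0)$ satisfies (F1) by the first paragraph.
\end{proof}

\begin{remark}\label{pointwise}
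Under (F1)--(F2), the conclusion printed in \cite{LS} holds even if $R_2(s)$ is only invertible for a.e.\ $s$. Substitute $u=\Theta X+v$ in \eqref{opt}, and add $\Theta^\top$ times the third line inside the parentheses of the second. Differences of solutions then solve \eqref{H} with the integrable coefficients
\[
\mathbf A=\cA+\cB_2\Theta,\qquad\mathbf S=\cF_1,\qquad
\mathbf Q=\cQ_2+\cF_2\Theta+\Theta^\top\cF_2^\top+\Theta^\top R_2\Theta.
\]
Lemma \ref{key} gives $P$. The third line and (F2) give $L:=R_2\Theta+\cB_2^\top P+\cF_2^\top=0$, so $\Theta=\bar\Theta$ and \eqref{R} becomes \eqref{Rl}. For the solutions themselves, $v$ contributes only the drift $-L^\top v=0$ to \eqref{psi}. Thus $Y=PX$, and the third line gives $v=0$. Equation \eqref{X} and the value formula follow as above.
\end{remark}

Neither (F1) nor (N) is automatic. For (F1), take $B_1=0$, $Q_2=G_2=0$ and $R_2=I$. Then $u=0$ is optimal and $p\equiv0$, so the gain multiplying $p$ is arbitrary and need not be given by \eqref{gain}. The next example concerns (N).

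\begin{example}\label{ex}
Let $n=m_1=m_2=1$ and $T=2$, and put
\[
h(s)=\big[1-64s^3(1-s)^3\big]^2,\qquad 0\leq s\leq1.
\]
This function vanishes only at $1/2$, and at both endpoints $h=1$ and $h'=h''=0$. Choose
\[
\begin{gathered}
A=B_1=-Q_1=\one_{[0,1]},\qquad B_2=\one_{(1,2]},\qquad Q_2=-\tfrac12h'''\one_{[0,1]},\\
C=G_2=0,\qquad R_1=R_2=G_1=1.
\end{gathered}
\]
Then $P^1\equiv1$ solves \eqref{Rf}, so the follower's problem is uniquely closed-loop solvable. We have $\hat A=0$, $\hat F_1=-\one_{[0,1]}$ and $\hat F_2=\one_{(1,2]}$. Integration by parts gives
\begin{equation}\label{mom}
\int_r^1Q_2(s)(s-r)^2ds=h(r)-1,\qquad\int_0^1Q_2(s)s^jds=0\quad(j=0,1,2).
\end{equation}

\emph{The leader's problem is closed-loop solvable.} Given $u$, use martingale representation to write $U:=\int_1^2u\,ds=m+\int_0^2\phi\,dW$. On $[0,1]$ we have $\eta(s)=\E_sU$, and hence
\[
x(s)=x_0-ms-\int_0^s(s-r)\phi(r)\,dW(r).
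\]
Also $\|u\|^2\geq\E U^2\geq\E\int_0^1\phi^2dr$. By It\^o's isometry and \eqref{mom},
\[
\hat J_2(0,x_0;u)=\|u\|^2+\E\int_0^1(h-1)\phi^2dr\geq\E\int_0^1h\phi^2dr\geq0=\hat J_2(0,x_0;0).
\]
So the zero strategy, of either kind, is closed-loop optimal.

\emph{There is also an optimal strategy satisfying} (F1). For any $(x_0,p_0)$, take $u=-p_0\one_{(1,2]}$. Then $x(s)=x_0+p_0s$ on $[0,1]$, and $q(s)=\int_s^2Q_2x\,dr$. On $(1,2]$ we have $q=0$ and, by \eqref{mom},
\[
p=p_0-\int_0^1sQ_2(s)x(s)ds=p_0.
\]
Thus \eqref{opt} holds with $u=\Theta X$, where $\Theta=(0,-\one_{(1,2]})$. For $p_0=0$ the outcome is the optimal control $0$.

\emph{The Riccati solution blows up.} On $[1,2]$, the solution of \eqref{Rl} is $P(s)=\operatorname{diag}(0,s-2)$. On $[0,1]$ the equation reads
\[
\dot P_1=2P_1P_2-Q_2,\qquad\dot P_2=P_2^2+P_1P_4,\qquad\dot P_4=2P_2P_4.
\]
Differentiation shows that its solution on $(1/2,1]$ is
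\[
P_1=\frac{h''}{2}-\frac{(h')^2}{4h},\qquad P_2=-\frac{h'}{2h},\qquad P_4=-\frac1h.
\]
Since $P_4\to-\infty$ as $s\downarrow1/2$, equation \eqref{Rl} has no solution on $[0,2]$. This contradicts Theorem 4.2 of \cite{LS} as printed.
\end{example}

We finish by expressing (N) through the leader's cost and proving sufficiency. The result is a counterpart, for the leader, of the characterization in \cite{SLY}. The change of control in Step 1 is modelled on that paper.

\begin{theorem}\label{equiv}
Under {\rm(H1)--(H2)}, the following are equivalent.

{\rm(a)} Problem {\rm(SLQ)}$_l$ is closed-loop solvable and {\rm(N)} holds.

{\rm(b)} Equation \eqref{Rl} is solvable on $[0,T]$ and $R_2\geq0$ a.e.

{\rm(c)} There is $\lambda>0$ such that $\hat J_2(0,0;u)\geq\lambda\|u\|^2$ for all $u\in\cU_2[0,T]$.
\end{theorem}

\begin{proof}
\emph{Step 1: completion of the square.} Suppose that $P$ solves \eqref{Rl} on $[0,T]$. For any control $u$, with state $(x,\eta,\zeta)$ on $[0,T]$, define $\rho$ by
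\[
d\rho=\big[\hat A\rho+\hat F_1(P_1x+P_2\rho)\big]ds+C\rho\,dW,\qquad\rho(0)=0.
\]
Put $\Xi=\binom{x}{\rho}$, $\binom{\alpha}{\beta}=P\Xi$ and $w=u-\bar\Theta\Xi$. The drift of $\Xi$ is $\cA\Xi+\cF_1\binom{\alpha}{\eta}+\cB_2u$. By \eqref{Rl}, the drift of $\ip{P\Xi}{\Xi}$ is therefore
\[
-\ip{Q_2x}{x}+\ip{R_2\bar\Theta\Xi}{\bar\Theta\Xi}+2\ip{\hat F_1\alpha}{\eta}+2\ip{B_2^\top\alpha}{u}.
\]
The drift of $\ip{\rho}{\eta}$ is $\ip{\hat F_1\alpha}{\eta}-\ip{\hat F_2^\top\rho}{u}$, and $B_2^\top\alpha+\hat F_2^\top\rho=-R_2\bar\Theta\Xi$. It\^o's formula for $\ip{P\Xi}{\Xi}-2\ip{\rho}{\eta}$ now gives
\begin{equation}\label{square}
\hat J_2(0,x_0;u)=\ip{P_1(0)x_0}{x_0}+\E\int_0^T\ip{R_2w}{w}ds.
\end{equation}

Let $x_0=0$. In the variables $\delta=\eta-\beta$ and $\gamma=\zeta-P_2^\top Cx-P_4C\rho$, the equations for $(x,\eta,\rho)$ are equivalent to
\[
\left\{\begin{aligned}
d\delta&=-\big[(\hat A^\top+P_2^\top\hat F_1)\delta+C^\top\gamma+(\hat F_2+P_2^\top B_2)w\big]ds+\gamma\,dW,&\delta(T)&=0,\\
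d\Xi&=\Big[(\cA+\cB_2\bar\Theta+\cF_1P)\Xi+\binom{\hat F_1\delta+B_2w}{0}\Big]ds+\cC\Xi\,dW,&\Xi(0)&=0.
\end{aligned}\right.
\]
Given any $w\in\cU_2[0,T]$, we can solve for $\delta$, then for $\Xi$, and recover $u=\bar\Theta\Xi+w$. Thus $u\mapsto w$ is onto, and the estimates of Section 2 give $\|u\|\leq K\|w\|$.

\emph{Step 2:} (a)$\Rightarrow$(b)$\Rightarrow$(c). Under (a), Theorem \ref{main} gives $P$ and $V_2(0)=0$. The integral in \eqref{square} is then nonnegative for every $w$, so $R_2\geq0$. Under (b), $R_2$ is uniformly positive because its inverse is bounded. So \eqref{square} and $\|u\|\leq K\|w\|$ give (c).

\emph{Step 3:} (c)$\Rightarrow$(a). We first show that
\begin{equation}\label{later}
\hat J_2(t,0;u)\geq\lambda\|u\|^2,\qquad t\in(0,T),\quad u\in\cU_2[t,T].
\end{equation}
Extending $u$ by zero is not enough, because the follower reacts to it before time $t$. We suppress this reaction with a random sign. Let $(x,\eta)$ be the state of $u$ on $[t,T]$ with $x(t)=0$. For $0<\varepsilon<t$, put
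\[
\sigma_\varepsilon=\operatorname{sgn}\big(W(t)-W(t-\varepsilon)\big),\qquad u_\varepsilon=\sigma_\varepsilon u\one_{[t,T]}.
\]
Let $(x_\varepsilon,\eta_\varepsilon,\zeta_\varepsilon)$ be the state of $u_\varepsilon$ on $[0,T]$ with $x_\varepsilon(0)=0$. These processes are bounded in the norms of Section 2, uniformly in $\varepsilon$, and $\eta_\varepsilon=\sigma_\varepsilon\eta$ on $[t,T]$. Since $\E_{t-\varepsilon}\sigma_\varepsilon=0$,
\[
\eta_\varepsilon(t-\varepsilon)=\E_{t-\varepsilon}\Big[\sigma_\varepsilon\big(\eta(t)-\E_{t-\varepsilon}\eta(t)\big)+\int_{t-\varepsilon}^t(\hat A^\top\eta_\varepsilon+C^\top\zeta_\varepsilon)ds\Big].
\]
Both terms tend to zero in $L^2(\Omega)$. For the first, use martingale representation. For the second, use $\int_{t-\varepsilon}^t(|\hat A|+|C|^2)ds\to0$.

The BSDE estimate now gives $\E\sup_{s\leq t-\varepsilon}|\eta_\varepsilon(s)|^2\to0$. As $\hat F_1\in L^1$, it follows that $\int_0^t|\hat F_1\eta_\varepsilon|ds\to0$ in $L^2(\Omega)$, and hence $\E\sup_{s\leq t}|x_\varepsilon(s)|^2\to0$. On $[t,T]$, the difference $x_\varepsilon-\sigma_\varepsilon x$ solves a homogeneous linear SDE starting from $x_\varepsilon(t)$, so it tends to zero in the same sense. Since $\sigma_\varepsilon^2=1$, we have $\|u_\varepsilon\|=\|u\|$ and $\hat J_2(0,0;u_\varepsilon)\to\hat J_2(t,0;u)$. This proves \eqref{later}.

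Consequently, for every $t\in[0,T)$ and $(x_0,p_0)\in\R^{2n}$, the continuous quadratic functional \eqref{ext} is uniformly convex and has a minimizer. So \eqref{opt} has a solution with any prescribed $X(t)\in\R^{2n}$, and (N) holds. In particular, Problem (SLQ)$_l$ has an optimal control for every $x_0$. This and (N) are all that the proof of Theorem \ref{main}(i) uses. Hence $(\bar\Theta,0)$ is a closed-loop optimal strategy.
\end{proof}

\begin{remark}
Under (H1)--(H2), condition (c) holds whenever $Q_2,G_2,R_2\geq0$. For such weights (N) is automatic, and \eqref{Rl} is solvable on $[0,T]$. For general weights, closed-loop solvability makes the quadratic form $\hat J_2(0,0;\cdot)$ bounded below, hence nonnegative. So (c) holds once $R_2$ is replaced by $R_2+\varepsilon I$, for any sufficiently small $\varepsilon>0$. The Riccati assertion of \cite{LS} thus fails exactly for those closed-loop solvable problems whose cost is convex but not uniformly convex.
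\end{remark}

\section{Concluding remarks}

One continuation lemma yields the Riccati equations of both players. For the follower, nondegeneracy is automatic, because a feedback strategy produces a forward linear SDE. For the leader, the closed-loop system still contains the backward term $\cF_1Y$, and nondegeneracy can fail. The theorem of Li and Shi therefore needs (N), and its formula for the gain of a given strategy also needs (F1). Both conditions are necessary. Our arguments use deterministic coefficients and a diffusion free of controls, and we make no claim about the more general model of \cite{LS2}.

\end{document}
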